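\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Prob}{\operatorname{P}}
\newcommand{\age}{\Delta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\piv}{\boldsymbol{\pi}}
\newcommand{\sv}{\boldsymbol{\sigma}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Dm}{\mathbf{D}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Mm}{\mathbf{M}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Tm}{\mathbf{T}}

\title{The Age Distribution of Uncoordinated Unslotted Updating with General Transmission Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transmit-only sensors report to a monitor over an unslotted collision channel. Yates and Kaul found the average age of information (AoI) for Poisson updates with exponential transmission times. We derive the Laplace transform of the stationary age for any finite collection of independent Poisson streams and on/off sources with phase-type silent periods. The sources may differ, their transmission times may have any distributions with finite means, and decoding errors may depend on the transmission time. For a single Poisson stream the transform is explicit and yields the tail behavior of the age. For that stream we also prove that fixed-length updates minimize the average age, for every decoding error profile, when the update rate and the transmission time distribution are chosen jointly. For identical exponential on/off sources without decoding errors, the Poisson approximation of the individual age is shown to be an upper bound at loads up to $1$, but an underestimate in large networks at any fixed load above $(\sqrt{17}-1)/2$.
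\end{abstract}

\section{Introduction}
Suppose that inexpensive sensors share a channel to a monitor, and that none of them has a receiver. They cannot sense the channel, learn of collisions or agree on slot boundaries. The timeliness of such a network is measured by the age of information (AoI) $\age(t)=t-u(t)$, where $u(t)$ is the time stamp of the freshest update delivered by time $t$ \cite{KYG}.

Yates and Kaul \cite[Theorem~2]{YK} obtained the average age of this system by the method of stochastic hybrid systems. Their theorem needs Poisson updates, exponential transmission times and a constant error probability, and it concerns only the mean. For finitely many on/off sensors, they proposed an approximation and tested it by simulation. Their result is the closest to ours, and we know of no later exact age analysis of this channel that covers general transmission times or a heterogeneous finite population.

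More is known when time is slotted. The average age of slotted ALOHA appears in \cite{KY17} and its distribution in \cite{FV}. Recently, Zhu et al.\ \cite{Zhu} found the exact average age of identical slotted users with a general backoff and no feedback. In these models an update occupies one slot, so there are no chains of partly overlapping updates. Age distributions have also been derived for queues without collisions, e.g., \cite{Inoue,AU}. For unslotted ALOHA, classical work gives the throughput with variable packet lengths \cite{Abramson,BB} or general interarrival times \cite{Sant}. Takagi and Kleinrock \cite{TK} analyzed the time between successes for fixed-length packets, which is closely related to the special case \eqref{eq:fixed} below.

\subsection{System Model}
The channel carries $N$ independent stationary streams of updates. The updates of stream $j$ have i.i.d.\ transmission times distributed as $S_j>0$, with mean $m_j<\infty$. Each stream is of one of two types.
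\begin{itemize}
\item A \emph{Poisson stream} starts updates at the points of a rate $\lambda_j$ Poisson process. It represents an infinite population, so its updates can overlap each other.
\item An \emph{on/off source} alternates between a transmission and an independent silent period. A silent period is phase-type: it is the lifetime of a finite transient Markov chain with initial probability row vector $\sv_j$ and subgenerator $\Tm_j$. The exit rates are $\tv_j=-\Tm_j\one$, where $\one$ is the all-ones column. The long-run update rate is $\lambda_j=1/(m_j+\sv_j(-\Tm_j)^{-1}\one)$.
\end{itemize}

An update is time stamped when its transmission starts. It is lost if it overlaps any other update. Otherwise, an update of stream $j$ with duration $s$ is \emph{delivered} at the end of its transmission with probability $p_j(s)$, independently of everything else. We assume that $\E[p_j(S_j)]>0$ for some $j$.

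Let $X$ have the stationary distribution of $\age(t)$, and let $\age=\E[X]$. This is the system age of \cite{YK}. Setting $p_j=0$ for all $j\ne i$ turns it into the individual age of stream $i$, so one analysis covers both. The model of \cite[Theorem~2]{YK} is a single Poisson stream with exponential $S$ and $p(s)=P_c$.

\subsection{Paper Summary}
Section~\ref{sec:system} contains the main result, Theorem~\ref{thm:main}, which gives the transform and the mean of $X$. It is then specialized to one Poisson stream, for which we obtain explicit formulas and the age tail. Section~\ref{sec:indiv} gives the exact individual age in the finite system that was simulated in \cite{YK}. Section~\ref{sec:opt} minimizes the average age of a Poisson stream over all transmission time distributions. Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{Distribution of the System Age}\label{sec:system}
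\subsection{Renewal Background}
A Markov description of a collision would have to track the remaining time of every update in it. We avoid this by observing the channel only when it is idle. The tools are classical: the first-entrance decomposition of Markov renewal theory \cite{Asmussen}, and the fact that idle probabilities of independent processes multiply, as in Kingman's theory of regenerative phenomena \cite{Kingman}. The same approach gives the busy period of the $M/G/\infty$ queue \cite{Takacs}.

We assign a Poisson stream a single phase, with $\Tm_j=-\lambda_j$ and $\tv_j=\lambda_j$. When no update is in transmission, the \emph{idle state} is the list $q=(q_1,\ldots,q_N)$ of phases. At a stopping time at which the channel is idle, the future depends on the past only through $q$.

Let $\Pm_j(t)$ be the matrix of probabilities that stream $j$, idle in a given phase at time $0$, is idle in a given phase at time $t$. Let the row vector $\piv_j$ hold its stationary probabilities of being idle in each phase, and define
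\begin{equation}
w_j(t)=\E[(S_j-t)^+].
\end{equation}
For a Poisson stream that starts idle, the number of updates in transmission at time $t$ is Poisson with mean $\lambda_j\E[\min(S_j,t)]$. Hence
\begin{equation}\label{eq:Ppoisson}
\piv_j=e^{-\lambda_jm_j},\qquad \Pm_j(t)=e^{-\lambda_jm_j}e^{\lambda_jw_j(t)}.
\end{equation}
For an on/off source, $\piv_j=\lambda_j\sv_j(-\Tm_j)^{-1}$, and conditioning on the first transmission gives, for $\theta>0$,
\begin{equation*}
\int_0^\infty\! e^{-\theta t}\Pm_j(t)\,dt
=\bigl(\theta\Id-\Tm_j-\E[e^{-\theta S_j}]\tv_j\sv_j\bigr)^{-1}.
\end{equation*}
By independence, the corresponding quantities for the channel are the Kronecker products
\begin{equation}
\Pm(t)=\bigotimes_{j=1}^N\Pm_j(t),\qquad \piv=\bigotimes_{j=1}^N\piv_j.
\end{equation}
The memory of the channel is summarized by
\begin{equation}\label{eq:D}
\Dm(\theta)=\int_0^\infty e^{-\theta t}\bigl(\Pm(t)-\one\piv\bigr)\,dt.
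\end{equation}
The following is a version of a known renewal estimate \cite{Stone}. A proof is included in the Appendix.

\begin{lemma}\label{lem:L1}
If $\E[S_j^2]<\infty$ for all $j$, then $\Pm(t)-\one\piv$ is absolutely integrable on $[0,\infty)$.
\end{lemma}

\subsection{Renewal Analysis of the Age}
Let $\tau$ be the first delivery time of an update that starts at or after time $0$. The events $\{\age(x)\le x\}$ and $\{\tau\le x\}$ both say that a delivered update lies within $[0,x]$. By stationarity,
\begin{equation}\label{eq:window}
\Prob[X\le x]=\Prob[\tau\le x],\qquad x\ge0.
\end{equation}
We find the law of $\tau$ by counting all deliveries and then removing those that follow the first.

In idle state $q$, stream $j$ starts an update at rate $(\tv_j)_{q_j}$. Suppose this update has duration $s$. It is collision-free and leaves the channel in state $q'$ exactly when two things happen. First, each stream $i\neq j$ moves from $q_i$ to $q_i'$ without transmitting. Second, stream $j$ draws the new phase $q'_j$ (if it is on/off) or has no further arrival (if it is Poisson). We therefore define
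\begin{equation*}
\Mm_{ij}(s)=\begin{cases}
e^{\Tm_is}, & i\ne j,\\
\tv_j\sv_j, & i=j\text{ is on/off},\\
\lambda_je^{-\lambda_js}, & i=j\text{ is Poisson},
\end{cases}
\end{equation*}
and
\begin{equation}\label{eq:K}
\Km(\theta)=\sum_{j=1}^N\E\Bigl[p_j(S_j)e^{-\theta S_j}\bigotimes_{i=1}^N\Mm_{ij}(S_j)\Bigr].
\end{equation}
Entry $(q,q')$ of $\Km(\theta)$ is the rate at which state $q$ launches updates that are delivered and end in state $q'$, with weight $e^{-\theta s}$ for duration $s$. In particular, the long-run delivery rate is $r=\piv\Km(0)\one$. It is positive because each $\piv_i\Mm_{ij}(s)\one$ is positive.

\begin{theorem}\label{thm:main}
Consider independent Poisson streams and on/off sources with phase-type silent periods, whose transmission times have finite means. For each $\theta>0$, the matrix $\Id+\Dm(\theta)\Km(\theta)$ is invertible and
\begin{equation}\label{eq:main}
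\E[e^{-\theta X}]=\frac{g(\theta)}{\theta+g(\theta)},
\end{equation}
where
\begin{equation*}
g(\theta)=\piv\Km(\theta)\bigl[\Id+\Dm(\theta)\Km(\theta)\bigr]^{-1}\one.
\end{equation*}
The average age is finite if and only if $\E[S_j^2]<\infty$ for all $j$. In that case $\Id+\Dm(0)\Km(0)$ is invertible and
\begin{equation}\label{eq:mainmean}
\age=1/g(0).
\end{equation}
\end{theorem}

The size of the matrices depends only on the silent periods, and not on the transmission times. Note also that one stream with $\E[S_j^2]=\infty$ makes the individual average age of every stream infinite, however small its update rate.

When every stream is Poisson or has exponential silent periods, there is one idle state and all the matrices are scalars. Then
\begin{equation}\label{eq:scalar}
\frac{1}{\E[e^{-\theta X}]}=1+\frac{\theta}{\pi K(\theta)}+\frac{\theta D(\theta)}{\pi}.
\end{equation}
Let $R\ge0$ be the time until the stationary channel is first idle. Conditioning on $R$ in the probability of being idle at time $t$ gives $\pi/\theta=\E[e^{-\theta R}](\pi/\theta+D(\theta))$, that is,
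\begin{equation}\label{eq:R}
\E[e^{-\theta R}]=\frac{1}{1+\theta D(\theta)/\pi}.
\end{equation}
Thus, with one idle state and finite second moments, $\E[R]=D(0)/\pi$ and
\begin{equation}\label{eq:decomp}
\age=\frac1r+\E[R].
\end{equation}
The average age is the mean time between deliveries plus the mean wait for an idle channel.

\subsection{Poisson Updates}
For a single Poisson stream we drop the index $j$. Let $\rho=\lambda m$ be the offered load, and define
\begin{align}
\phi(\theta)&=\E\bigl[p(S)e^{-(\lambda+\theta)S}\bigr],\\
H(\theta)&=\int_0^\infty e^{-\theta t}\bigl(e^{\lambda w(t)}-1\bigr)\,dt.
\end{align}
By \eqref{eq:Ppoisson} and \eqref{eq:K}, we have $\pi=e^{-\rho}$, $K=\lambda\phi$ and $D=\pi H$. Also, $H(0)$ is finite exactly when $\int_0^\infty w(t)\,dt=\E[S^2]/2$ is finite. Substitution in Theorem~\ref{thm:main} proves the next claim.

\begin{theorem}\label{thm:poisson}
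A single Poisson stream whose transmission times have a finite mean satisfies, for $\theta>0$,
\begin{equation}\label{eq:LST}
\E[e^{-\theta X}]=\Bigl[1+\frac{\theta e^\rho}{\lambda\phi(\theta)}+\theta H(\theta)\Bigr]^{-1}.
\end{equation}
Its average age, finite or not, is
\begin{equation}\label{eq:mean}
\age=\frac{e^\rho}{\lambda\E[p(S)e^{-\lambda S}]}
+\int_0^\infty\!\bigl(e^{\lambda\E[(S-t)^+]}-1\bigr)dt.
\end{equation}
\end{theorem}

For exponential $(\mu)$ transmission times and $p(s)=P_c$, we have $\lambda w(t)=\rho e^{-\mu t}$, and termwise integration gives
\begin{equation}\label{eq:exp}
\age=\frac{(1+\rho)e^\rho}{\mu P_c\rho}+\frac{\Psi(\rho)}{\mu},\qquad
\Psi(\rho)=\sum_{k=1}^\infty\frac{\rho^k}{k\cdot k!}.
\end{equation}
This is \cite[Theorem~2]{YK}, with its last four terms collapsed into $\Psi(\rho)/\mu$. For a fixed transmission time $S=s$,
\begin{equation}\label{eq:fixed}
\age=s\Bigl[\frac{e^{2\rho}}{\rho\,p(s)}+h(\rho)\Bigr],\qquad
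h(y)=\frac{e^y-1-y}{y}.
\end{equation}

The transform also shows how often the monitor is very stale. For $0<\eta\le\lambda$, let
\begin{equation*}
\Gamma(\eta)=\frac{\eta e^\rho}{\lambda\phi(-\eta)}+\eta H(-\eta)\in(0,\infty],
\end{equation*}
and let $\eta^*=\inf\{\eta\in(0,\lambda]:\Gamma(\eta)\ge1\}$. Since $\phi(-\eta)\le1$, we have $\eta^*\le\lambda e^{-\rho}<\lambda$.

\begin{theorem}\label{thm:tail}
In the setting of Theorem~\ref{thm:poisson}:
\begin{enumerate}
\item[(a)] $\E[e^{\eta X}]=1/(1-\Gamma(\eta))$ for $0<\eta<\eta^*$, and $\E[e^{\eta X}]=\infty$ for $\eta>\eta^*$.
\item[(b)] If the distribution with tail $w(x)/m$ is subexponential, then $\Prob[X>x]\sim\lambda\E[(S-x)^+]$ as $x\to\infty$.
\end{enumerate}
\end{theorem}

In case (b), the leading term does not depend on the decoding errors. It is asymptotic to the probability that one long transmission has blocked the channel for the last $x$ time units.

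\section{Individual Age Analysis}\label{sec:indiv}
Now consider $N$ on/off sources, where source $j$ has exponential $(\alpha_j)$ silent periods and $\E[S_j^2]<\infty$. Write $a_j=\alpha_jm_j$ and $\Lambda=\sum_j\alpha_j$, so that $\pi_j=1/(1+a_j)$. With $p_j=0$ for $j\ne i$, \eqref{eq:decomp} gives the average age of source $i$ as
\begin{multline}\label{eq:indiv}
\age^{(i)}=\frac{\prod_{j}(1+a_j)}{\alpha_i\E[p_i(S_i)e^{-(\Lambda-\alpha_i)S_i}]}\\
+\int_0^\infty\Bigl(\prod_{j=1}^N(1+a_j)P_j(t)-1\Bigr)dt.
\end{multline}
The integral is the same for all sources. If $S_j$ is exponential $(\mu_j)$, then source $j$ is a two-state Markov chain and
\begin{equation}\label{eq:twostate}
(1+a_j)P_j(t)=1+a_je^{-(\alpha_j+\mu_j)t}.
\end{equation}

The system simulated in \cite{YK} has identical sources with $\mu_j=N$, long-run update rate $\rho<N$ per source, and no decoding errors. Thus $a_j=a=\rho/(N-\rho)$ and $\alpha_j=Na=\rho(1+a)$. The approximation proposed there is \eqref{eq:exp} with $\mu=N$ and $P_c=1/N$, namely
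\begin{equation}
\age_{1|N}=\Bigl(1+\frac1\rho\Bigr)e^\rho+\frac{\Psi(\rho)}{N}.
\end{equation}

\begin{theorem}\label{thm:finite}
Each of these $N\ge2$ identical exponential on/off sources has average age
\begin{multline}\label{eq:finite}
\age^{\mathrm{on}}_N=\frac{(1+a)^{N-1}(1+(N-1)a)}{\rho}\\
+\frac1N\sum_{k=1}^N\frac{\rho^k}{k\cdot k!}\prod_{l=1}^{k-1}\frac{N-l}{N-\rho}.
\end{multline}
If $\rho\le1$, then $\age^{\mathrm{on}}_N<\age_{1|N}$. For fixed $\rho>0$,
\begin{equation}\label{eq:gap}
\lim_{N\to\infty}N\bigl(\age_{1|N}-\age^{\mathrm{on}}_N\bigr)=\frac{(4-\rho-\rho^2)e^\rho}{2}.
\end{equation}
\end{theorem}

For $N=20$ and $\rho=0.6$, the formulas give $\age^{\mathrm{on}}_N\approx4.755$ and $\age_{1|N}\approx4.894$. This gap of $2.9\%$ agrees with the $2$--$3\%$ overestimate seen in the simulations of \cite{YK}. By \eqref{eq:gap}, the approximation becomes optimistic for large $N$ once $\rho>(\sqrt{17}-1)/2\approx1.56$.

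\section{Optimal Transmission Times}\label{sec:opt}
We return to a single Poisson stream. With $m=1$ and $p(s)=1$, the minimum of \eqref{eq:fixed} over $\rho$ is about $5.723$, while exponential transmission times achieve $5.513$ \cite{YK}. This suggests that randomizing the transmission time might be useful. A designer who controls the duration, for instance through the code rate, must however account for its effect on $p(s)$. The next theorem shows that randomization then gains nothing, whatever the shape of $p$.

\begin{theorem}\label{thm:fixed}
Let $p:(0,\infty)\to[0,1]$ be measurable and not identically zero. For every rate $\lambda>0$ and every distribution of $S$ with finite mean and $\E[p(S)]>0$, a single Poisson stream has
\begin{equation}\label{eq:delta}
\age\ge\delta\equiv\inf_{s:\,p(s)>0}\ \inf_{y>0}\ s\Bigl[\frac{e^{2y}}{y\,p(s)}+h(y)\Bigr].
\end{equation}
Fixed-length updates achieve ages arbitrarily close to $\delta$.
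\end{theorem}

The advantage of fixed lengths for throughput is classical \cite{Abramson,BB}. Theorem~\ref{thm:fixed} does not follow from it, since the two terms of \eqref{eq:decomp} are generally minimized by different durations and rates.

The answer changes if the mean duration is prescribed, as in the normalization of \cite{YK}. Suppose also that each update needs at least time $s_0$, where $0<s_0<m$.

\begin{theorem}\label{thm:twopoint}
Consider a single Poisson stream with fixed $\lambda$ and $p(s)=P_c>0$. Among all distributions with $S\ge s_0$ and $\E[S]=m$, the average age is minimized by one supported on $\{s_0,L\}$ for some $L\ge m$. With $d=\lambda(m-s_0)$ and $\epsilon_L=(m-s_0)/(L-s_0)$, the minimum is
\begin{multline}\label{eq:twopoint}
\min_{L\ge m}\Bigl\{\frac{e^\rho}{\lambda P_c[(1-\epsilon_L)e^{-\lambda s_0}+\epsilon_Le^{-\lambda L}]}\\
+\frac{e^\rho-e^d}{\lambda}-s_0+(L-s_0)h(d)\Bigr\}.
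\end{multline}
\end{theorem}

For example, with $m=P_c=1$ and $s_0=0.1$, the choice $L=3$ and $\rho=0.54$ gives $\age\approx5.347$. This is below the best age with either exponential or fixed transmission times of the same mean.

\section{Conclusion}\label{sec:conclusion}
For the sources considered here, the age distribution on an unslotted collision channel is determined by the idle probabilities of the separate streams and by the statistics of one collision-free transmission. No description of the collisions is needed. This is why the exponential and infinite-population assumptions can be removed together.

Some questions remain open. The dimension in Theorem~\ref{thm:main} is the product of the numbers of phases, which is large for many sources with non-exponential silent periods. Silent periods that are not phase-type are not covered, and Theorems~\ref{thm:tail}, \ref{thm:fixed} and~\ref{thm:twopoint} are proved only for a single Poisson stream. Finally, with capture or multi-packet reception a delivery need not leave the channel idle, so a different argument would be required.

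\appendix
\section*{Proof of Lemma~\ref{lem:L1}}
All entries of $\Pm_j(t)$ and $\one\piv_j$ lie in $[0,1]$. By telescoping the Kronecker product, it suffices to treat one stream, and we drop its index. For a Poisson stream, the claim follows from \eqref{eq:Ppoisson}, because $w$ is bounded and integrable.

For an on/off source, let $C(\theta)$ be the Laplace transform of a cycle made of one silent period and one transmission. The cycle length has a density, mean $1/\lambda$ and a finite second moment. Its equilibrium distribution has transform $C_e=\lambda(1-C)/\theta$ and a finite mean. The function
\begin{equation*}
W(\theta)=\frac{(1+\theta)(1-C(\theta))}{\theta}=1-C(\theta)+\frac{C_e(\theta)}{\lambda}
\end{equation*}
is $1$ plus the transform of an integrable function. It has no zero in $\operatorname{Re}\theta\ge0$, since $W(0)=1/\lambda$ and $|C(\theta)|<1$ elsewhere in that half-plane. The Paley--Wiener theorem \cite[Ch.~2]{GLS} states that the reciprocal of such a function is again $1$ plus the transform of an integrable function.

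Let $U$ be the renewal measure of the cycles, including the atom at $0$. Then $U(du)-\lambda\,du$ has transform
\begin{equation*}
\frac1{1-C}-\frac\lambda\theta=\frac1W\Bigl(1-C_e+\frac{1-C_e}{\theta}\Bigr).
\end{equation*}
Here $(1-C_e)/\theta$ is the transform of the integrable tail of the equilibrium distribution. Thus $U(du)-\lambda\,du$ is a finite signed measure on $[0,\infty)$.

Starting in phase $q$, let $\nu_q$ be the law of the time at which the next silent period begins. It has a finite mean, so $(\nu_q*U)(du)-\lambda\,du$ is also a finite signed measure. Row $q$ of $\Pm(t)$ equals row $q$ of $e^{\Tm t}$ plus
\begin{equation*}
\int_{[0,t]}\sv e^{\Tm(t-u)}\,(\nu_q*U)(du).
\end{equation*}
Since $e^{\Tm t}$ is integrable, this row differs by an integrable function from $\lambda\int_0^t\sv e^{\Tm u}du=\piv-\piv e^{\Tm t}$, and hence from $\piv$.

\section*{Proof of Theorem~\ref{thm:main}}
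\emph{The transform.} Fix $\theta>0$ and omit it from the notation. Let
\begin{equation}\label{eq:Phat}
\hat\Pm=\int_0^\infty e^{-\theta t}\Pm(t)\,dt=\Dm+\theta^{-1}\one\piv.
\end{equation}
Give weight $e^{-\theta t}$ to a delivery at time $t$. Let $Z_{q'}$ be the total weight of the delivered updates that start at or after time $0$ and leave the channel in state $q'$. Integrating over the start time $u$ and using the interpretation of \eqref{eq:K}, we obtain
\begin{equation*}
\E[Z_{q'}]=\sum_q\int_0^\infty e^{-\theta u}\Prob[\text{idle in $q$ at $u$}]\,K_{qq'}\,du.
\end{equation*}
For the stationary system these expectations form the row vector $\theta^{-1}\piv\Km$. For a system started in idle state $q$, they form row $q$ of $\hat\Pm\Km$.

In the stationary system, let $\fv$ be the row vector with entries
\begin{equation*}
f_{q'}=\E[e^{-\theta\tau};\ \tau<\infty,\text{ state $q'$ at time }\tau].
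\end{equation*}
Let row $q$ of $\Fm$ be the same vector for a system started in state $q$. The time $\tau$ is a stopping time at which the channel is idle, so all later deliveries belong to a fresh system started from the state at $\tau$. Separating the first delivery from the others gives
\begin{align}
\theta^{-1}\piv\Km&=\fv(\Id+\hat\Pm\Km),\label{eq:first}\\
\hat\Pm\Km&=\Fm(\Id+\hat\Pm\Km).\label{eq:second}
\end{align}
Equation \eqref{eq:second} says that
\begin{equation}\label{eq:inverse}
(\Id-\Fm)(\Id+\hat\Pm\Km)=\Id.
\end{equation}
Hence $\Id+\hat\Pm\Km$ is invertible. By \eqref{eq:window} and \eqref{eq:first},
\begin{equation*}
A\equiv\E[e^{-\theta X}]=\fv\one=\theta^{-1}\piv\Km(\Id+\hat\Pm\Km)^{-1}\one.
\end{equation*}
By \eqref{eq:Phat}, $\Id+\Dm\Km$ is a rank-one perturbation of $\Id+\hat\Pm\Km$, and the matrix determinant lemma gives
\begin{equation*}
\det(\Id+\Dm\Km)=(1-A)\det(\Id+\hat\Pm\Km).
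\end{equation*}
Since $\tau>0$, we have $A<1$, so $\Id+\Dm\Km$ is invertible.

Put $z=(1-A)/\theta$ and $\nv=\theta^{-1}(\Id-\Fm)\one$. Substituting \eqref{eq:Phat} in \eqref{eq:first} and \eqref{eq:inverse} yields
\begin{align}
\fv(\Id+\Dm\Km)&=z\,\piv\Km,\label{eq:key1}\\
(\Id-\Fm)(\Id+\Dm\Km)+\nv\,\piv\Km&=\Id.\label{eq:key2}
\end{align}
From \eqref{eq:key1}, $A=\fv\one=zg$. Together with $1-A=z\theta$, this gives $z(\theta+g)=1$ and proves \eqref{eq:main}.

\emph{The mean.} Suppose that all $\E[S_j^2]$ are finite, and let $\theta\downarrow0$. The entries of $\fv$, $\Fm$ and $\Km$ are monotone and bounded, and $\Dm(\theta)\to\Dm(0)$ by Lemma~\ref{lem:L1}. Multiply \eqref{eq:key1} and \eqref{eq:key2} on the right by $\one$. Since $\piv\Km\one\to r>0$, both $z$ and $\nv$ have finite limits. By monotone convergence, the limit of $z=\int_0^\infty e^{-\theta x}\Prob[X>x]\,dx$ is $\age$. Therefore $0<\age<\infty$, and \eqref{eq:key1} and \eqref{eq:key2} hold at $\theta=0$ with $z=\age$.

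If $(\Id+\Dm(0)\Km(0))\vv=\mathbf{0}$, then \eqref{eq:key1} gives $\piv\Km(0)\vv=0$, and \eqref{eq:key2} then gives $\vv=\mathbf{0}$. So the matrix is invertible at $\theta=0$. Letting $\theta\downarrow0$ in $z(\theta+g)=1$ proves \eqref{eq:mainmean}.

Conversely, count the updates of stream $j$ that start before $0$ and end after $x$. Their number has mean $\lambda_jw_j(x)$. It is Poisson for a Poisson stream and at most one for an on/off source. Any such update forces $\tau>x$, so in both cases
\begin{equation}\label{eq:cover}
\Prob[X>x]\ge1-e^{-\lambda_jw_j(x)}\ge e^{-\lambda_jm_j}\bigl(e^{\lambda_jw_j(x)}-1\bigr).
\end{equation}
If $\E[S_j^2]=\infty$, then $w_j$ is not integrable and $\age=\infty$.

\section*{Proof of Theorem~\ref{thm:tail}}
(a) Let $\eta_0=\sup\{\eta\ge0:\E[e^{\eta X}]<\infty\}$. The right side of \eqref{eq:LST} is analytic near every real $\theta>-\eta^*$. By Landau's theorem \cite[Ch.~II]{Widder}, the Laplace transform of a positive measure is singular at the real point of its abscissa of convergence. Hence $\eta_0\ge\eta^*$, and \eqref{eq:LST} holds for $\theta>-\eta^*$.

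Suppose that $\eta_0>\eta^*$. By \eqref{eq:cover}, $H(-\eta)$ is finite for $\eta<\eta_0$. Analytic continuation of \eqref{eq:LST} then gives $\E[e^{\eta X}](1-\Gamma(\eta))=1$ for $0<\eta<\min(\eta_0,\lambda)$. So $\Gamma<1$ on this interval, which contradicts the definition of $\eta^*$.

(b) We use the following properties of a subexponential tail $w/m$ \cite[Ch.~3]{FKZ}. First, $w(x-1)\sim w(x)$. Second, if finitely many independent nonnegative variables have tails $(c_i+o(1))w(x)$ with $c_i\ge0$, then their sum has tail $(\sum_ic_i+o(1))w(x)$. Third, for i.i.d.\ such variables with constant $c$, the sum of an independent geometric number with mean $\kappa$ has tail $(\kappa c+o(1))w(x)$.

Write $\tau=R+Y$, where $Y$ is the time from the first idle instant to the next delivery. It is independent of $R$. The treatment of $R$ follows known results on $M/G/\infty$ busy periods; see \cite{Daley}. Put $\kappa=e^\rho-1$, and let $V$ have tail $(e^{\lambda w(x)}-1)/\kappa\sim\lambda w(x)/\kappa$. Then $\theta H(\theta)=\kappa(1-\E[e^{-\theta V}])$. By \eqref{eq:R}, $R$ is distributed as a sum of a geometric number, with mean $\kappa$, of copies of $V$. Hence $\Prob[R>x]\sim\lambda w(x)$.

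Busy periods $B$ begin at rate $\lambda e^{-\rho}$, so $\Prob[R>x]=\lambda e^{-\rho}\int_x^\infty\Prob[B>t]\,dt$. It follows that
\begin{equation*}
\lambda e^{-\rho}\Prob[B>x]\le\Prob[x-1<R\le x]=o(w(x)).
\end{equation*}
A cycle made of an exponential idle period and a busy period therefore has tail $o(w(x))$. This remains true after conditioning on whether the cycle contains a delivery, an event of probability $\phi(0)\in(0,1)$. Now $Y$ is the sum of a geometric number of independent failed cycles and one successful cycle. Thus $\Prob[Y>x]=o(w(x))$, and the claim follows.

\section*{Proof of Theorem~\ref{thm:finite}}
In \eqref{eq:indiv} we have $\E[e^{-(\Lambda-\alpha_i)S_i}]=1/(1+(N-1)a)$ and $\alpha_i=\rho(1+a)$, which gives the first term of \eqref{eq:finite}. By \eqref{eq:twostate} and the binomial theorem, the integral equals
\begin{equation*}
\frac1{N(1+a)}\sum_{k=1}^N\binom Nk\frac{a^k}{k}.
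\end{equation*}
Substituting $a=\rho/(N-\rho)$ gives the second term.

Let $\xi=(N-1)a$. If $\rho\le1$, then $\xi\le\rho$ and $(1+a)^{N-1}<e^\xi\le e^\rho$. Moreover, each product in \eqref{eq:finite} is at most $1$. Hence $\age^{\mathrm{on}}_N<\age_{1|N}$.

For fixed $\rho$,
\begin{align*}
\xi&=\rho+\rho(\rho-1)/N+O(N^{-2}),\\
(N-1)\ln(1+a)&=\rho+(\rho^2/2-\rho)/N+O(N^{-2}).
\end{align*}
The first term of \eqref{eq:finite} is therefore
\begin{equation*}
\Bigl(1+\frac1\rho\Bigr)e^\rho+\frac{(\rho^2+\rho-4)e^\rho}{2N}+O(N^{-2}).
\end{equation*}
The $k$th product in \eqref{eq:finite} tends to $1$ and is at most $2^k$ for $N\ge2\rho$. By dominated convergence the sum tends to $\Psi(\rho)$, and \eqref{eq:gap} follows.

\section*{Proof of Theorem~\ref{thm:fixed}}
Achievability follows from \eqref{eq:fixed}. For the lower bound we may assume $\delta>0$ and choose the time unit so that $\delta=1$. Suppose that some $\lambda$ and $S$ give $\age<1$. Since $\phi(0)\le1$, \eqref{eq:mean} implies
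\begin{equation}\label{eq:biglambda}
\lambda>e^\rho>1.
\end{equation}
We will build a concave majorant of $p(s)e^{-\lambda s}$ and apply Jensen's inequality.

\emph{A reference duration.} For $u\in(0,m]$, put $y=\lambda u$ and $b=h(y)$, and consider the conditions
\begin{equation}\label{eq:conditions}
e^{2y}+yb\le\lambda,\qquad y(1-bu)\le1.
\end{equation}
They hold for small $u$ by \eqref{eq:biglambda}, and their left sides are continuous in $u$. Fix the largest $u\in(0,m]$ that satisfies both, together with its $y\le\rho$ and $b$. If $u<m$, then one of the conditions holds with equality.

\emph{The majorant.} Let $c=e^{2y}/y$ and $s_1=1/(b+c)$. Since $\delta=1$, \eqref{eq:delta} gives $p(s)\le cs/(1-bs)$ for $s\le s_1$, and this bound equals $1$ at $s_1$. Hence $p(s)e^{-\lambda s}$ is at most the continuous function
\begin{equation*}
\chi(s)=\begin{cases}cs\,e^{-\lambda s}/(1-bs),&0<s\le s_1,\\ e^{-\lambda s},&s>s_1.\end{cases}
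\end{equation*}
On $(0,s_1]$, put $\zeta=b/(1-bs)$. Then
\begin{equation*}
s\zeta\le b/c=(e^y-1-y)e^{-2y}\le e^{-y}-e^{-2y}\le1/4,
\end{equation*}
so $\zeta=b(1+s\zeta)\le5b/4$. Comparing power series shows that
\begin{equation*}
e^y-\tfrac52h(y)\ge1-y/4+y^2/12>0.
\end{equation*}
With \eqref{eq:biglambda}, this gives $2\zeta<e^y\le e^\rho<\lambda$.

The logarithmic derivative of $\chi$ on $(0,s_1]$ is $\ell=1/s+\zeta-\lambda$. It is positive near $0$, and $\ell'=\zeta^2-1/s^2<0$. Let $s^*$ be the largest $s\in(0,s_1]$ with $\ell(s)\ge0$. Then $\chi$ increases up to $s^*$ and decreases afterwards. On $(0,s^*]$ we have $0\le\ell\le1/s-\zeta$, so
\begin{equation*}
\chi''/\chi=\ell^2-(1/s-\zeta)(1/s+\zeta)\le0.
\end{equation*}
Thus $\chi(\min(s,s^*))$ is a concave majorant of $p(s)e^{-\lambda s}$.

\emph{The bound.} The conditions \eqref{eq:conditions} say that $u\le s_1$ and $\ell(u)\ge0$. So $u\le s^*$, with equality if either condition is tight. Hence $u=\min(m,s^*)$, and Jensen's inequality gives
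\begin{equation*}
\phi(0)\le\chi(u)=\frac{e^y}{\lambda(1-bu)}.
\end{equation*}
Also $w(t)\ge(m-t)^+$ and $h$ is increasing, so $H(0)\ge mh(\rho)\ge bu$. By \eqref{eq:mean},
\begin{equation*}
\age\ge e^{\rho-y}(1-bu)+bu\ge1,
\end{equation*}
which is a contradiction.

\section*{Proof of Theorem~\ref{thm:twopoint}}
We use a single-crossing comparison in the manner of \cite{KN}. Let $S_L$ equal $L$ with probability $\epsilon_L$ and $s_0$ otherwise. It has mean $m$. Put $w_L(t)=\E[(S_L-t)^+]$.

Any admissible $S$ satisfies $e^{-\lambda m}\le\E[e^{-\lambda S}]<e^{-\lambda s_0}$. The continuous function $L\mapsto\E[e^{-\lambda S_L}]$ equals $e^{-\lambda m}$ at $L=m$ and tends to $e^{-\lambda s_0}$ as $L\to\infty$. We can therefore choose $L$ so that $S$ and $S_L$ have the same first term in \eqref{eq:mean}. Taylor's formula gives
\begin{equation*}
\E[e^{-\lambda S}]=1-\lambda m+\lambda^2\int_0^\infty e^{-\lambda t}w(t)\,dt,
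\end{equation*}
so this choice of $L$ implies
\begin{equation}\label{eq:orth}
\int_0^\infty e^{-\lambda t}\bigl(w(t)-w_L(t)\bigr)dt=0.
\end{equation}

The difference $w-w_L$ vanishes on $[0,s_0]$, is convex on $[s_0,L]$, and is nonnegative on $[L,\infty)$. It is therefore nonpositive up to some $t_0$ and nonnegative afterwards. The function $G(t)=e^{\lambda(t+w_L(t))}$ is nondecreasing, since $w_L$ has slope at least $-1$. By convexity of the exponential and \eqref{eq:orth},
\begin{align*}
\int_0^\infty&\bigl(e^{\lambda w}-e^{\lambda w_L}\bigr)dt
\ge\lambda\int_0^\infty e^{\lambda w_L}(w-w_L)\,dt\\
&=\lambda\int_0^\infty\bigl(G(t)-G(t_0)\bigr)e^{-\lambda t}(w-w_L)\,dt\ge0.
\end{align*}
So the average age of $S_L$ is no larger than that of $S$. Evaluating \eqref{eq:mean} for $S_L$ gives the expression in \eqref{eq:twopoint}. It is continuous in $L$ and tends to infinity with $L$, so the minimum is attained.

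\end{document}
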